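\documentclass[aps,prx,onecolumn,notitlepage,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\MRS}{\mathcal{M}^{\rm RS}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
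\newcommand{\bz}{\mathbf{z}}\newcommand{\bxi}{\bm{\xi}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\oX}{\bar{\mathbf{X}}}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the replica formula for the mutual information\\
of spiked matrix models with analytic trace-ensemble noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rank-one signal is observed through additive noise drawn from a rotationally invariant trace ensemble. Barbier, Camilli, Mondelli and Xu predicted the mutual information and the minimum mean-square error (MMSE) of this model with the replica method. We prove their mutual information formula, with one misprinted constant corrected, for every confining real-analytic potential, every centered prior of unit variance and every positive signal-to-noise ratio. We prove their MMSE formula for every such non-Gaussian prior, whenever the maximizer that defines it is unique. For the Gaussian prior the MMSE formula is false when the spike creates two or more outliers, and we give the correct value when the outliers are separated from the noise spectrum. The proof needs no replica limit and no spherical integral. It reduces the data to finitely many eigenspaces, and solves the reduced model by integration by parts on the orthogonal group and an interpolation with one scalar order parameter.
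\end{abstract}

\maketitle

\section{Introduction}

How much can be learned about a vector $\bX^*\in\R^N$ from the symmetric matrix
\begin{equation}\label{eq:model}
\bY=\frac{\lambda}{N}\bX^*\bX^{*\T}+\bZ ,
\end{equation}
where $\bZ$ is noise and $\lambda$ is the signal-to-noise ratio? For Gaussian Wigner noise the answer is a single-letter formula, which by now has several proofs \cite{BDMKLZ,LM,BM,Mourrat}. They all exploit the independence of the noise entries.

Rotationally invariant noise has dependent entries. Spectral estimators \cite{BGN} and approximate message passing \cite{Fan,DLM} are understood rigorously in this setting, but the information-theoretic limits have been studied with the replica method. Low-degree polynomial potentials were treated in \cite{BCMS}. Barbier, Camilli, Mondelli and Xu \cite{BCMX} then found a formula for general analytic potentials, using functional order parameters and an inhomogeneous spherical integral, and conjectured that it is exact. Their fixed point equations agree with the state evolution of Dudeja, Liu and Ma \cite{DLM}. The replica computation was recently extended to rectangular matrices \cite{rect}. We know of no earlier proof of the formula of \cite{BCMX}.

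Rigorous results exist for neighboring models. The replica formula for linear regression with invariant designs is known for designs with a Gaussian factor \cite{BMMK} and at high temperature \cite{LFSW}. The orthogonally invariant Ising spin glass was solved at high temperature in \cite{BS,FW,FMWW}. A recent preprint \cite{OAI} treats it at all temperatures, using ultrametricity, cascades and a cavity computation. That model has no planted signal, and its Hamiltonian is quadratic, unlike the log-likelihood of \eqref{eq:model}.

\subsection{Our contributions}

We assume that the potential is real analytic and confining, and that the prior is centered with unit variance (see Sec.~\ref{sec:setting}).
\begin{itemize}
\item[\emph{i)}] We prove the mutual information formula of \cite{BCMX} for every $\lambda>0$, and rewrite it as a one-line variational problem. The proof has two parts.
\begin{itemize}
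\item[\emph{i-a)}] Two applications of Gibbs' inequality replace $\bY$ by finitely many of its spectral projections, and the likelihood by an explicit one. Outliers need no separate treatment in this step.
\item[\emph{i-b)}] In the reduced model, the overlaps within the eigenspaces are functions of the total overlap. We find a path to the trivial model along which the derivative of the free entropy is a \emph{convex} function of that overlap. Both bounds then follow as for Wigner noise.
\end{itemize}
\item[\emph{ii)}] We prove the MMSE formula of \cite{BCMX} for non-Gaussian priors, when the replica potential has a unique maximizer. A small rotation of the eigenspaces takes the place of the I-MMSE relation, which this noise lacks.
\item[\emph{iii)}] We show that the MMSE formula fails for the Gaussian prior when there are several outliers. We find the correct value when the outliers are separated from the noise spectrum; with at most one outlier it is the predicted one.
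\end{itemize}

Several tools are borrowed. The last step of \emph{i-b)} is the adaptive interpolation of Barbier and Macris \cite{BM}, applied to a Hamilton--Jacobi equation in the spirit of Mourrat \cite{Mourrat}. Haar rotation identities are used in \cite{OAI} to express spectral overlaps through the total overlap; our Step~3 is a Bayes-optimal counterpart. The identity $\rho=\phi\nu$ below appears in \cite{DLM}, and the appendix of \cite{BCMX} identifies $\phi$ with $1-J$. Comparing entropies through Lipschitz log-densities is an idea of \cite{PW}. None of these works is used as a black box.

\section{Setting}\label{sec:setting}

Fix $\lambda>0$. The entries of $\bX^*$ are i.i.d.\ with law $P_X$, of mean zero and variance one. The noise is independent of $\bX^*$ and has Lebesgue density
\[
p(\bZ)=C_V\exp\Big(-\frac N2\tr V(\bZ)\Big)
\]
on symmetric matrices. The potential $V$ is real analytic on $\R$, or else on a half-line $(\ell,\infty)$, with $V(\ell+)=\infty$ and $V=\infty$ on $(-\infty,\ell]$. The second case includes the Marchenko--Pastur example of \cite{BCMX}. We call $V$ confining if $\liminf_{|x|\to\infty}V(x)/\log|x|>2$, and we assume this throughout. It is the usual condition ensuring the bounded noise spectrum that \cite{BCMX} postulates.

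We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms. Constants $c,C$ do not depend on $N$, and $\bz$ is a standard Gaussian vector independent of everything else. Let
\[
\oX=\bX^*/\sqrt N,\qquad \bxi=\bX^*/|\bX^*|,
\]
with $\bxi=(1,\dots,1)/\sqrt N$ if $\bX^*=0$, and let $P_\xi$ be the law of $\bxi$. The quantities of interest are
\[
I_N=I(\bX^*;\bY)=I(\bX^*\bX^{*\T};\bY),\qquad
{\rm MMSE}_N=\E\big\|\oX\oX^\T-\E[\oX\oX^\T\mid\bY]\big\|_{\rm F}^2 .
\]
The free entropy of \cite{BCMX} is $-I_N/N$.

For $X\sim P_X$ and an independent $G\sim\mathcal N(0,1)$, put $\iota(r)=I(X;\sqrt rX+G)$ and
\[
\psi(r)=\frac r2-\iota(r)=\E\log\int e^{\sqrt rGx+rXx-rx^2/2}\,dP_X(x).
\]
Let $\mmse(r)$ be the MMSE of this scalar channel. We use the following classical facts.
\begin{itemize}
\item \emph{Gaussian channels} \cite{GSV,GWSV}. For a scalar or vector input of finite variance, the derivative of the mutual information in the signal-to-noise ratio is half the MMSE, which is nonincreasing. The function $\mmse$ is continuous and $0<\mmse(r)\le1/(1+r)$. Equality holds exactly when $r=0$ or $P_X$ is Gaussian.
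\item \emph{Concentration} \cite[Secs.~2.3 and 4.4]{AGZ}. An $L$-Lipschitz function of $\bz$ has variance at most $L^2$. A function of a Haar element of $SO(n)$ that is $L$-Lipschitz for $\|\cdot\|_{\rm F}$ has variance at most $CL^2/n$.
\item \emph{Equilibrium measure} \cite{AGZ,BG}. Let $V$ be continuous on a compact interval, and let $N$ points of the interval have density proportional to $\prod_{i<j}|d_i-d_j|\prod_ie^{-NV(d_i)/2}$. Their empirical law converges weakly in probability to the unique minimizer of $\int V d\rho-\iint\log|x-y|\,d\rho\,d\rho$, and the minimum is finite.
\end{itemize}
We also use the Nishimori identity: given the data, the signal and independent posterior samples (replicas) are i.i.d. Brackets $\langle\cdot\rangle$ average over replicas.

Let $\nu_N(A)=|1_A(\bY)\bxi|^2$ be the spectral measure of $\bY$ in the direction of the signal.

\begin{lemma}\label{lem:spec}
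(i) There is a compact interval $\mathcal K$ in the domain of $V$ such that the event $\mathcal E=\{{\rm spec}\,\bZ\subset\mathcal K\}$ satisfies $\E(1+\|\bZ\|)^41_{\mathcal E^c}\le e^{-N/2}$ for large $N$.

(ii) The empirical spectral laws of $\bZ$ and $\bY$ converge weakly in probability to a law $\rho$ without atoms. With $D\sim\rho$ and $g(z)=\E(z-D)^{-1}$,
\begin{equation}\label{eq:loop}
\E V'(D)=0,\qquad \E\frac{V'(D)}{z-D}=g(z)^2 .
\end{equation}

(iii) The measure $\nu_N$ converges weakly in probability to the law $\nu$ with Stieltjes transform $g_\nu=g/(1-\lambda g)$. Moreover $\rho=\phi\nu$, where
\begin{equation}\label{eq:J}
\phi=1-J,\qquad J(x)=\lambda V'(x)-\lambda^2\,\E\frac{V'(x)-V'(D)}{x-D}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Given the other (unordered) eigenvalues, $d_1$ has density proportional to $e^{-NV(t)/2}\prod_{j\ge2}|t-d_j|$. This expression is at most $e^{-NV(t)/2}(1+|t|)^N\prod_{j\geq2}(1+|d_j|)$. By Jensen's inequality, its integral over a fixed compact interval of the domain is at least $e^{-CN}\prod_{j\ge2}(1+|d_j|)$. So the density of $d_1$ is at most $e^{CN}(1+|t|)^Ne^{-NV(t)/2}$, which is below $e^{-N}(1+|t|)^{-cN}$ outside a suitable $\mathcal K$. Now sum over the eigenvalues.

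(ii) Condition the spectrum of $\bZ$ to lie in a slightly larger interval and apply the result on the equilibrium measure. The limit $\rho$ is supported in $\mathcal K$, and has no atoms because its energy is finite. Interlacing gives the same limit for $\bY$. Stationarity of the energy under $x\mapsto x+\epsilon f(x)$ gives $\E V'(D)f(D)=\E\frac{f(D)-f(D')}{D-D'}$, with $D'$ an independent copy of $D$. Take $f=1$ and $f(x)=1/(z-x)$.

(iii) Rotational invariance gives $\bxi^\T(z-\bZ)^{-1}\bxi\to g(z)$ in probability. Since $|\oX|\to1$, the Sherman--Morrison formula gives $\bxi^\T(z-\bY)^{-1}\bxi\to g_\nu(z)$. The limit $\nu$ is supported in $\mathcal K+[0,\lambda]$. By \eqref{eq:loop}, $V'g-g^2=\E\frac{V'(z)-V'(D)}{z-D}$, which is analytic near that interval. Therefore
\[
\phi=(1-\lambda g)(1-\lambda V'+\lambda g),\qquad \phi g_\nu-g=-\lambda(V'g-g^2).
\]
Thus $\phi g_\nu-g$ is analytic across the interval. So is $\phi(z)g_\nu(z)-\int\frac{\phi(y)}{z-y}d\nu(y)$. Stieltjes inversion gives $\phi\nu=\rho$.
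\end{proof}

The means of $\nu$ and $\rho$ differ by $\lambda$, so the analytic function $\phi$ is not constant, and its level sets in ${\rm supp}\,\nu$ are finite. Let $\cO$ be the set of atoms of $\nu$, which we call \emph{outliers}. Since $\rho=\phi\nu$ has no atoms, $\cO$ is finite, $\phi=0$ on $\cO$, and $\phi>0$ $\nu$-almost everywhere off $\cO$. Also, $\E\log\phi(D)=\int\phi\log\phi\,d\nu$ is finite.

\section{Information limits through interpolation}

We first recall the prediction of \cite{BCMX}. Let $\MRS$ be the set of solutions $(m,\hat m)$, with $\hat m\ge0$, of
\begin{equation}\label{eq:fp}
m=1-\mmse(\hat m),\qquad \hat m=-\mathcal R_{J(\bZ)}(1-m).
\end{equation}
Here $\mathcal R_{J(\bZ)}$ is the R-transform of the law of $J(D)$, so the second equation means
\[
\E H(D)=1-m,\qquad H(x)=\Big(\frac1{1-m}-\hat m-J(x)\Big)^{-1}.
\]
Put $\bar m=\hat m-m/(1-m)$ and $V^{[1]}(x,y)=\frac{V'(x)-V'(y)}{x-y}$. Let $Q\in L^2(\rho)$ solve
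\begin{equation}\label{eq:Q}
Q(x)=\bar m+\lambda^2\,\E\, V^{[1]}(x,D)Q(D)H(D),
\end{equation}
and define the replica potential
\begin{align}
f^{\rm RS}(m,\hat m)={}&-\frac{\lambda^2}2\E\, Q(D)Q(D')H(D)H(D')V^{[1]}(D,D')-\frac{m^2}{2(1-m)}-\frac m2\nonumber\\
&-\frac12\log(1-m)+\psi(\hat m)+\frac12\E\log H(D)-\frac12\E\big(\bar m-Q(D)^2\big)H(D).\label{eq:fRS}
\end{align}
The Appendix shows that on $\MRS$ such a $Q$ exists, and that its choice does not affect $f^{\rm RS}$.

\begin{theorem}[Information-theoretic limits]
Under the assumptions of Sec.~\ref{sec:setting}, set
\[
\Psi(r,s)=\iota(r)+\frac12\,\E\log\frac{\phi(D)+s}{1+r+s}.
\]

(a) The mutual information satisfies
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac{I_N}N=\min_{r\ge0}\,\sup_{s\ge0}\Psi(r,s)=-\max_{\MRS}f^{\rm RS}.
\end{equation}

(b) If $P_X$ is not Gaussian and $f^{\rm RS}$ has a unique maximizer $(m_*,\hat m_*)$ in $\MRS$, then ${\rm MMSE}_N\to1-m_*^2$.

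(c) If $P_X$ is Gaussian, then $\MRS$ is a single point, with $m_*=\nu(\cO)$, and
\begin{equation}\label{eq:gauss}
\liminf_{N\to\infty}{\rm MMSE}_N\ge1-\sum_{y\in\cO}\nu(\{y\})^2 .
\end{equation}
Suppose that each outlier has a neighborhood which, with probability tending to one, contains no eigenvalue of $\bZ$. Then ${\rm MMSE}_N$ converges to the right side of \eqref{eq:gauss}, which is $1-m_*^2$ if there is at most one outlier.
\end{theorem}

In \cite{BCMX} the free entropy is first written as an extremum over auxiliary functions, and then evaluated using the Nishimori identities. Part (a) is the evaluated form, Eqs.~(16)--(21) of the arXiv version. The further term $-\frac\lambda2\E V'(D)$ that appears there vanishes by \eqref{eq:loop}. In its Eqs.~(17) and (20), that version prints $\hat m-1/(1-m)$ in place of $\bar m$. This is a misprint: its own Eq.~(45) gives $\bar m$, and the printed constant would give free entropy $1$ at $\lambda=0$.

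The predicted MMSE $1-m_*^2$ presupposes a unique maximizer. By \eqref{eq:gauss}, it is false for the Gaussian prior with two or more outliers; Sec.~\ref{sec:gauss} gives an example. We leave one case of the prediction undecided: the Gaussian prior with a single outlier that is approached by noise eigenvalues.

\subsection{Simplifying the variational problem}\label{sec:scalar}

Let $U(r)=\sup_{s\ge0}\Psi(r,s)$, a Lipschitz function, and put
\[
e(s)=\E\frac1{\phi(D)+s},\qquad \mathsf r(s)=\frac1{e(s)}-1-s .
\]
We have $e(0)=1-\nu(\cO)$, and $\mathsf r'=\E(\phi(D)+s)^{-2}/e^2-1>0$ by Cauchy--Schwarz. So $\mathsf r$ increases from $r_0=\nu(\cO)/(1-\nu(\cO))$ to $r_\infty=\E\phi(D)-1$. Let $\mathsf s$ be its inverse, extended by $0$ on $[0,r_0]$.

The derivative $\partial_s\Psi$ has the sign of $r-\mathsf r(s)$. Hence $U=\iota$ on $[r_\infty,\infty)$, while for $r<r_\infty$
\[
U(r)=\Psi(r,\mathsf s(r)),\qquad 2U'(r)=\mmse(r)-\frac1{1+r+\mathsf s(r)} .
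\]
Thus $U'(0)=0$, $U'\le0$ on $[0,r_0]$, and $U'>0$ near $r_\infty$ and beyond. The minimum of $U$ is therefore attained at a critical point in $[r_0,r_\infty)$.

If $m=1-\mmse(\hat m)$, then $s=-\bar m$ is nonnegative, and
\begin{equation}\label{eq:dict}
1+\hat m+s=\frac1{1-m},\qquad H=\frac1{\phi+s}.
\end{equation}
The second equation in \eqref{eq:fp} becomes $\hat m=\mathsf r(s)$. So $(m,\hat m)\mapsto\hat m$ is a bijection from $\MRS$ onto the critical points of $U$ in $[r_0,r_\infty)$. The Appendix checks that $f^{\rm RS}(m,\hat m)=-U(\hat m)$ on $\MRS$. This proves the second equality in \eqref{eq:main}.

If $P_X$ is Gaussian, the only solution has $s=0$ and $m=\nu(\cO)$. Otherwise $U'<0$ on $(0,r_0]$. In that case every minimizer $r_*$ of $U$ comes from $\MRS$, and $\mathsf s(r_*)=0$ forces $r_*=r_0=0$, so that $m_*=0$ and $\cO=\emptyset$.

For a positive function $\kappa$ with $\log\kappa\in L^1(\rho)$, define
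\begin{equation}\label{eq:F}
\cF(\kappa)=-\inf_{r\ge0}\sup_{s\ge0}\Big\{\iota(r)+\frac12\E\log\frac{1+s/\kappa(D)}{1+r+s}\Big\}.
\end{equation}
Since $v\mapsto\log(1+se^{-v})$ is $1$-Lipschitz,
\begin{equation}\label{eq:Flip}
|\cF(\kappa)-\cF(\kappa')|\le\tfrac12\E|\log\kappa(D)-\log\kappa'(D)| .
\end{equation}
For part (a), it remains to prove that
\begin{equation}\label{eq:goal}
I_N/N\to\tfrac12\E\log\phi(D)-\cF(\phi).
\end{equation}

\subsection{A surrogate model with finitely many eigenspaces}

For a positive definite matrix $\bK$ and a unit vector $\bx$, let
\[
\pi_\bK(\bx)=(\det\bK)^{1/2}(\bx^\T\bK\bx)^{-N/2},\qquad \cZ(\bK)=\int\pi_\bK\,dP_\xi .
\]
Polar coordinates show that $\pi_\bK$ is the density of $\bK^{-1/2}\bz/|\bK^{-1/2}\bz|$ with respect to the uniform law on the sphere. This is the angular Gaussian law \cite{Tyler}. In particular, with $d\bO$ the Haar probability on $O(N)$,
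\begin{equation}\label{eq:norm}
\int\cZ(\bO^\T\bK\bO)\,d\bO=1 .
\end{equation}

A \emph{splitting} is a random tuple $\bPi=(\bPi_1,\dots,\bPi_k)$ of orthogonal projections with sum the identity, where $k$ is fixed. We denote the ranks by $n=(n_a)$. Let $\alpha,w$ be probability vectors with positive entries. The splitting has \emph{profile} $(\alpha,w)$ if
\begin{itemize}
\item given $\bxi$, its law is invariant under conjugation by orthogonal matrices fixing $\bxi$;
\item $n_a/N\to\alpha_a$ and $|\bPi_a\bxi|^2\to w_a$ in probability.
\end{itemize}
For a vector $\kappa\in(0,\infty)^k$, we define $\cF(\kappa)$ by \eqref{eq:F}, with $\kappa(D)$ equal to $\kappa_a$ with probability $\alpha_a$.

\begin{proposition}
Let $\bPi$ have profile $(\alpha,w)$, and put $\kappa_a=\alpha_a/w_a$. Then, for every $\kappa'\in(0,\infty)^k$,
\[
\limsup_{N\to\infty}\frac1N\E\log\cZ\Big(\sum_a\kappa'_a\bPi_a\Big)\le\lim_{N\to\infty}\frac1N\E\log\cZ\Big(\sum_a\kappa_a\bPi_a\Big)=\cF(\kappa).
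\]
\end{proposition}

We first show that these free entropies concentrate, and that they do not depend on how the splitting was generated.

\begin{lemma}\label{lem:self}
Fix $\alpha,w,\kappa'$ as above, $b\in\R$ and $h\ge0$. With $\bK=\sum_a\kappa_a'\bPi_a$, let
\[
f=\frac1N\log\int\pi_\bK(\bx)\,e^{Nb\,\bx\cdot\bxi+\sqrt{Nh}\,\bx\cdot\bz}\,dP_\xi(\bx).
\]
There are uniformly bounded deterministic functions $\gamma_N$ of the ranks such that $\E|f-\gamma_N(n)|\to0$ for every splitting with profile $(\alpha,w)$.
\end{lemma}

\begin{proof}
The function $f$ is $\sqrt{h/N}$-Lipschitz in $\bz$, so we may replace it by $\E_\bz f$. Uniformly in $N$, this is bounded, Lipschitz in $\bxi$, and Lipschitz in $\bPi$ for the operator norm. We may assume that all $n_a\ge2$.

The copy of $SO(N-1)$ fixing $\bxi$ acts transitively on the splittings with given ranks $n$ and given weights $w'_a=|\bPi_a\bxi|^2$. So, conditionally on $(\bxi,n,w')$, the splitting is a Haar conjugate of a fixed one, and $\E_\bz f$ has variance $O(1/N)$. Its conditional mean $\Gamma(\bxi,n,w')$ is the same function for all splittings.

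A unit vector can be sent to any other by a plane rotation $\bS$ with $\|\bS-{\rm Id}\|$ equal to their distance. Rotating $\bxi$ and $\bPi$ together shows that $\Gamma$ is Lipschitz in $\bxi$. Rotating $\bPi$ alone shows that it is Lipschitz in $(\sqrt{w'_a})_a$. Since $P_\xi$ is exchangeable, $\Gamma$ is invariant under permutations of the coordinates of $\bxi$.

Finally, the empirical law of the entries of $\bX^*$ converges to $P_X$ in quadratic Wasserstein distance. After sorting their coordinates, two independent copies of $\bxi$ are therefore at a distance tending to zero in probability. So we can take $\gamma_N(n)=\int\Gamma(\bx,n,w)\,dP_\xi(\bx)$.
\end{proof}

\subsection{Analysis by interpolation}

We now prove the Proposition. By Lemma~\ref{lem:self}, it suffices to treat one convenient splitting for each deterministic sequence of ranks with $n/N\to\alpha$. Let $\bP_a$ be coordinate projections of these ranks, with sum the identity. For $t\in[0,1]$ put
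\[
\kappa_a(t)=c(t)+t\kappa_a>0,\qquad w_a(t)=\alpha_a/\kappa_a(t),\qquad \bK_t=\sum_a\kappa_a(t)\bP_a ,
\]
where $c(t)$ is determined by $\sum_aw_a(t)=1$. The function $c$ is smooth, with $c(0)=1$ and $c(1)=0$.

Given $\bxi$, we observe an orthogonal matrix $\bO$ with law $\pi_{\bK_t}(\bO\bxi)\,d\bO$, and the vector $\by=\sqrt{Nh}\,\bxi+\bz$. With respect to Haar measure and the standard Gaussian law, the pair $(\bO,\by)$ has density
\[
\cZ_{t,h}(\bO,\by)=\int\pi_{\bK_t}(\bO\bx)\,e^{\sqrt{Nh}\,\bx\cdot\by-Nh/2}\,dP_\xi(\bx).
\]
Let $F_N(t,h)=\frac1N\E\log\cZ_{t,h}$, and let $\langle\cdot\rangle$ refer to the posterior of $\bxi$ given $(\bO,\by)$. The function $F_N$ is smooth for $h>0$. By the I-MMSE relation,
\[
m_N(t,h):=2\partial_hF_N=\E\langle\bx\cdot\bxi\rangle\in[0,1]
\]
is nondecreasing in $h$.

The vector $\bO\bxi$ is angular Gaussian, so by the law of large numbers the splitting $\bO^\T\bP_a\bO$ has profile $(\alpha,w(t))$. At $t=1$ the density of $\bO$ is $\cZ(\bO^\T\bK_1\bO)$. By \eqref{eq:norm}, any other $\kappa'$ also gives a probability density, so the inequality in the Proposition is Gibbs' inequality. It remains to prove that $F_N(1,0)\to\cF(\kappa)$.

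\medskip\noindent\textbf{Step 1: the initial condition.}
For a random vector $\ba$, let $I_\ba(h)=I(\ba;\sqrt h\,\ba+\bz)$. Write $\sqrt h\,\ba+\bz$ as the sum of $\sqrt h\,\bb+\sqrt{1-\delta}\,\bz_1$ and $\sqrt h(\ba-\bb)+\sqrt\delta\,\bz_2$. Data processing gives
\[
I_\ba(h)\le I_\bb\Big(\frac h{1-\delta}\Big)+\frac h{2\delta}\E|\ba-\bb|^2 .
\]
Apply this to $\sqrt N\bxi$ and $\bX^*$ in both orders, noting that $\E|\sqrt N\bxi-\bX^*|^2=o(N)$. Letting $N\to\infty$ and then $\delta\to0$ gives $F_N(0,h)=h/2-I_{\sqrt N\bxi}(h)/N\to\psi(h)$. These functions are $\frac12$-Lipschitz, so the convergence is locally uniform.

\medskip\noindent\textbf{Step 2: the total overlap concentrates.}
In Steps 2--4 we fix $t$ and write $\bK,\kappa_a,w_a$ for their values at $t$. We work along a subsequence on which $F_N(t,\cdot)$ converges to a convex function $F$. We fix a point $h>0$ where $F$ is differentiable, and put $m=2F'(h)$.

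For $|\epsilon|<h$ let
\[
\Lambda(\epsilon)=\frac1N\log\big\langle e^{N\epsilon\,\bx\cdot\bxi}\big\rangle
=\frac1N\log\frac{\cZ_{t,h}(\bO,\by+\epsilon\sqrt{N/h}\,\bxi)}{\cZ_{t,h}(\bO,\by)} .
\]
The shifted data in the numerator have density $\cZ_{t,h'}$, where $h'=(h+\epsilon)^2/h$. Gibbs' inequality gives
\[
\E\Lambda(\epsilon)\le F_N(t,h')-F_N(t,h)\to F(h')-F(h)=\epsilon m+o(\epsilon).
\]
For $\epsilon>0$, Jensen's inequality gives
\[
\epsilon\,\langle|\bx\cdot\bxi-m|\rangle\le\frac{\log2}N+\max_\pm\big\{\Lambda(\pm\epsilon)\mp\epsilon m\big\}.
\]
By Lemma~\ref{lem:self}, $\E|\Lambda(\pm\epsilon)-\E\Lambda(\pm\epsilon)|\to0$. Letting $N\to\infty$ and then $\epsilon\to0$, we get $\E\langle|\bx\cdot\bxi-m|\rangle\to0$. In particular $m_N(t,h)\to m$.

\medskip\noindent\textbf{Step 3: the total overlap determines the others.}
For replicas $\bx^l$ let $\bu^l=\bO\bx^l$, and let $\bu^0=\bO\bxi$. Put
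\[
R_a^{ll'}=\bu^{l\T}\bP_a\bu^{l'},\qquad q_a=|\bP_a\langle\bu\rangle|^2,\qquad \sigma=\sum_a\kappa_aq_a .
\]
Let $\bC$ be the posterior covariance of $\bu$. By Step 2 and the Nishimori identity,
\[
\E\|\bC\|_{\rm F}^2=\E\big\langle(\bu^1\!\cdot\bu^2)^2-2(\bu^1\!\cdot\bu^2)(\bu^1\!\cdot\bu^3)+(\bu^1\!\cdot\bu^2)(\bu^3\!\cdot\bu^4)\big\rangle\to0 .
\]
The posterior variance of $R^{12}_a$ is at most $\|\bC\|_{\rm F}^2+2\|\bC\|_{\rm F}$. Write $\simeq$ for equality up to a bounded error that vanishes in probability. Then
\begin{equation}\label{eq:overlaps}
R_a^{ll'}\simeq q_a\quad(l\ne l'),\qquad R_a^{ll}\simeq w_a,\qquad \bu^{l\T}\bK\bu^l\simeq1,\qquad\sum_aq_a\simeq m .
\end{equation}
We claim that, for each $a$,
\begin{equation}\label{eq:ward}
W_a(q):=\sigma(w_a-q_a)-\Big(1-\sum_bq_b\Big)\kappa_aq_a\simeq0 .
\end{equation}

For antisymmetric $\bE$, let $L_\bE$ be the derivative at $\epsilon=0$ along $\bO\mapsto e^{\epsilon\bE}\bO$. Then
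\[
L_\bE\log\pi_\bK(\bu)=-N\zeta_\bE(\bu),\qquad\zeta_\bE(\bu)=\frac{\bu^\T\bK\bE\bu}{\bu^\T\bK\bu}.
\]
Let $f$ be a smooth function of $\bu^1,\dots,\bu^4$. In the integral defining $\E\langle f\rangle$, the factor that depends on $\bO$ is $f\,\cZ_{t,h}^{-3}\prod_{l=1}^4\pi_\bK(\bu^l)$. Invariance of Haar measure gives
\begin{equation}\label{eq:ibp}
\E\Big\langle\frac1NL_\bE f-f\Big(\sum_{l=1}^4\zeta_\bE(\bu^l)-3\zeta_\bE(\bu^5)\Big)\Big\rangle=0 .
\end{equation}
Let $\bA=\bP_a\bu^1\bu^{2\T}-\bu^2\bu^{1\T}\bP_a$ and $\bE_{ij}=\mathbf e_i\mathbf e_j^\T-\mathbf e_j\mathbf e_i^\T$, so that $\bA=\sum_{i<j}A_{ij}\bE_{ij}$ with $A_{ij}=\bu^{1\T}\bP_a\bE_{ij}\bu^2$. Apply \eqref{eq:ibp} with $\bE=\bE_{ij}$ and $f=A_{ij}W_a(R^{34})$, and sum over $i<j$.

The derivatives falling on $W_a(R^{34})$ add up to its derivative in the direction $\bA$. As $\|\bA\|\le2$, they contribute $O(1/N)$. All other terms carry the factor $W_a(R^{34})\simeq W_a(q)$. Since $\sum_{i<j}\bE_{ij}^\T\bP_a\bE_{ij}=n_a{\rm Id}-\bP_a$ and $\sum_{i<j}\bE_{ij}^2=-(N-1){\rm Id}$,
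\[
\frac1N\sum_{i<j}L_{\bE_{ij}}A_{ij}=\frac{n_a}N\,\bu^1\!\cdot\bu^2-R_a^{12}\simeq\alpha_am-q_a .
\]
Also $\bu^\T\bK\bA\bu=\kappa_a(\bu^\T\bP_a\bu^1)(\bu^2\!\cdot\bu)-(\bu^\T\bK\bu^2)(\bu^\T\bP_a\bu^1)$, so \eqref{eq:overlaps} gives
\[
\zeta_\bA(\bu^1)\simeq\alpha_am-\sigma w_a,\qquad
\zeta_\bA(\bu^2)\simeq(\kappa_a-1)q_a,\qquad
\zeta_\bA(\bu^l)\simeq(\kappa_am-\sigma)q_a\quad(l\ge3).
\]
With the signs of \eqref{eq:ibp}, these terms add up to
\[
(\alpha_am-q_a)-(\alpha_am-\sigma w_a)-(\kappa_a-1)q_a+(\kappa_am-\sigma)q_a\simeq W_a(q).
\]
Hence $\E W_a(q)^2\to0$, which is \eqref{eq:ward}.

Consider a common zero $q\ge0$ of the $W_a$ with sum $m$. If $m<1$, put $s=\sigma/(1-m)$. Then $q_a$ equals
\begin{equation}\label{eq:curve}
q_a(t,m)=\frac{w_as}{\kappa_a+s},\qquad\text{where}\qquad\sum_a\frac{\alpha_a}{\kappa_a+s}=1-m .
\end{equation}
The last equation determines $s\ge0$ uniquely. If $m=1$, then $q=w$, which is the case $s=\infty$. By compactness, \eqref{eq:ward} yields $q_a\simeq q_a(t,m)$.

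\medskip\noindent\textbf{Step 4: the time derivative.}
Let $b_a=\dot\kappa_a/(2\kappa_a)$ and $\bB=\sum_ab_a\bP_a$. Note that $\sum_ab_aw_a=-\frac12\sum_a\dot w_a=0$. Couple the observations at all times by starting from a Haar matrix and solving
\[
\dot\bO=\bA_0\bO,\qquad \bA_0=\bu^0\bu^{0\T}\bB-\bB\bu^0\bu^{0\T},\qquad\bu^0=\bO\bxi .
\]
Then $\dot\bu^0=(\bu^{0\T}\bB\bu^0)\bu^0-\bB\bu^0$, so $\bu^0(t)$ is the direction of $\bK_t^{-1/2}\bu^0(0)$ and has density $\pi_{\bK_t}$. The flow commutes with right multiplication by orthogonal matrices fixing $\bxi$. Hence $\bO(t)$ has the required law.

Differentiate $F_N$ along this coupling. The explicit dependence of $\pi_{\bK_t}$ on $t$ contributes $\frac1N\E\langle\partial_t\log\pi_{\bK_t}(\bu)\rangle$. By the Nishimori identity this is $\frac1N\int\partial_t\pi_{\bK_t}=0$. So $\partial_tF_N=-\E\langle\zeta_{\bA_0}(\bu)\rangle$, which is bounded uniformly in $N,t,h$. By Step 3 it converges to
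\[
m\sum_a\kappa_ab_aq_a-\sigma\sum_ab_aq_a,\qquad q=q(t,m).
\]
The relation $\sum_ab_aW_a(q)=0$ reads $-\sigma\sum_ab_aq_a=(1-m)\sum_a\kappa_ab_aq_a$. The limit is therefore
\[
\cH_t(m):=\frac12\sum_a\dot\kappa_a(t)\,q_a(t,m).
\]
Using $s/(1+s)$ as the parameter in \eqref{eq:curve} shows that $\cH$ is smooth on $[0,1]^2$.

Set $\Delta_N=\partial_tF_N-\cH_t(m_N)$. For fixed $t$, every subsequence has a further one on which $F_N(t,\cdot)$ converges, by Arzel\`a--Ascoli. Along it we have shown that $\Delta_N(t,h)\to0$ for almost every $h$. Dominated convergence, first in $h$ and then in $t$, gives for the full sequence
\begin{equation}\label{eq:HJ}
\int_0^1\!\!\int_0^{h_1}|\Delta_N(t,h)|\,dh\,dt\to0\qquad\text{for every }h_1<\infty .
\end{equation}

\medskip\noindent\textbf{Step 5: convexity, and the integral of $\cH_t$.}
Since $\partial_sq_a=\alpha_a/(\kappa_a(t)+s)^2$, we have $2\cH_t'(m)=\sum_a\omega_a\dot\kappa_a$, where $\omega$ is the probability vector proportional to $\alpha_a/(\kappa_a(t)+s)^2$. At $s=0$ this average is proportional to $\sum_a\dot w_a=0$. Its derivative in $s$ is the covariance under $\omega$ of
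\[
\dot\kappa_a=\dot c+\kappa_a(1)\qquad\text{and}\qquad-\frac2{c+t\kappa_a(1)+s}.
\]
Both are nondecreasing functions of $\kappa_a(1)$, so the covariance is nonnegative. Thus $\cH_t$ is \emph{convex and nondecreasing}, with $\cH'_t(0)=0$. This is the reason for our choice of path.

For $m<1$ and $s$ as in \eqref{eq:curve}, let
\[
2\Phi_t(m)=s(1-m)-\sum_a\alpha_a\log\Big(1+\frac s{\kappa_a(t)}\Big)-m-\log(1-m).
\]
The right side is stationary in $s$, so $\partial_t\Phi_t=\cH_t$. Also $\Phi_0=0$. Hence $\Phi:=\Phi_1=\int_0^1\cH_t\,dt$, which extends smoothly to $m=1$.

Stationarity also shows that $r=2\Phi'(m)$ satisfies $1+r+s=1/(1-m)$. As in Sec.~\ref{sec:scalar}, this $s$ attains the supremum in \eqref{eq:F} at this $r$. Since $(r+s)(1-m)=m$, the supremum equals $-\mathcal L(m)$, where
\[
\mathcal L(m)=\psi(2\Phi'(m))+\Phi(m)-m\Phi'(m).
\]
As $m$ runs over $[0,1]$, $r$ covers $[0,\sum_a\alpha_a\kappa_a-1]$. Beyond this interval the supremum is $\iota(r)$ plus a constant, and is increasing. Therefore $\cF(\kappa)=\max_{[0,1]}\mathcal L$.

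\medskip\noindent\textbf{Step 6: the two bounds.}
Consider a path with $h(1)=\epsilon>0$ and $\dot h=-2\cH_t'(\mu_t)$, where $\mu_t\in[0,1]$. It stays in $[\epsilon,\epsilon+2\Phi'(1)]$. With $m_t=m_N(t,h(t))$,
\begin{equation}\label{eq:sum}
F_N(1,\epsilon)=F_N(0,h(0))+\int_0^1\big[\cH_t(m_t)-m_t\cH_t'(\mu_t)\big]dt+\int_0^1\Delta_N(t,h(t))\,dt .
\end{equation}

For the lower bound, take $\mu_t$ equal to a constant $m$. Then $h(0)=\epsilon+2\Phi'(m)$. By convexity the bracket is at least $\cH_t(m)-m\cH_t'(m)$, so its integral is at least $\Phi(m)-m\Phi'(m)$.

For the upper bound, take $\mu_t=m_t$, that is, solve $\dot h=-2\cH'_t(m_N(t,h))$ backward from $t=1$. Choose $m$ such that $h(0)=\epsilon+2\Phi'(m)$. By convexity the bracket is at most $\cH_t(m)-m\cH_t'(m_t)$, so its integral is at most $\Phi(m)-m\Phi'(m)$.

In the first case $\partial_\epsilon h(t)=1$. In the second, $\partial_\epsilon h(t)=\exp\int_t^12\cH_\tau''(m_\tau)\,\partial_hm_N\,d\tau\ge1$. In both cases, a change of variables and \eqref{eq:HJ} show that the last term of \eqref{eq:sum}, averaged over $\epsilon\in[\delta,2\delta]$, tends to zero. Now use Step 1 and the Lipschitz continuity in $h$, and let $N\to\infty$ and then $\delta\to0$. We obtain $F_N(1,0)\to\max\mathcal L=\cF(\kappa)$, and the Proposition is proved.\hfill$\square$

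\subsection{Relation between the spiked model and the surrogate}\label{sec:sandwich}

The next lemma is the only estimate we need on the true likelihood.

\begin{lemma}\label{lem:ref}
There are probability densities $p_0$ on symmetric matrices, invariant under orthogonal conjugation, such that
\[
\limsup_{N\to\infty}\frac1N\E\log\frac{p(\bZ)}{p_0(\bY)}\le\frac12\E\log\phi(D).
\]
\end{lemma}

\begin{proof}
Let $\bv=\bz/\sqrt N$ and $d=N(N+1)/2$. We take $p_0=(p_1+p_2)/2$, where
\[
p_1(\bY)=\E_\bv\,p(\bY-\lambda\bv\bv^\T),\qquad p_2(\bY)\propto(1+\|\bY\|_{\rm F})^{-d-1}.
\]

\emph{Typical value.} Work on $\mathcal E\cap\{|\oX|\le2\}$, where the spectrum of $\bY$ lies in a fixed interval. Cover it with disjoint intervals $C_a$ of length at most $\delta$, with endpoints outside $\cO$. Put $\bPi_a=1_{C_a}(\bY)$, $\alpha_a=\rho(C_a)$, $w_a=\nu(C_a)$ and
\[
\mathcal S=\Big\{\bv:\ \sum_a\big(|\bPi_a\bv|-|\bPi_a\oX|\big)^2\le\delta^2\Big\}.
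\]
For $\bv\in\mathcal S$, there is an orthogonal $\bS$ that commutes with every $\bPi_a$ and satisfies $|\bS\bv-\oX|\le\delta$. It also satisfies $\|\bS\bY\bS^\T-\bY\|\le\delta$. Thus $\bY-\lambda\bv\bv^\T$ is conjugate to a matrix within $O(\delta)$ of $\bZ$. To compare their likelihoods for small $\delta$, we may therefore modify $V$ away from $\mathcal K$ and assume that it is $C^1$ on $\R$. Apply the identity
\[
\tr V(\bY-\lambda\bv\bv^\T)=\tr V(\bY)-\lambda\int_0^1\bv^\T V'(\bY-t\lambda\bv\bv^\T)\bv\,dt
\]
to the pairs $(\bS\bY\bS^\T,\bS\bv)$ and $(\bY,\oX)$. The first terms agree. By polynomial approximation, $V'$ is uniformly continuous for the operator norm on bounded sets, uniformly in $N$. Hence $p(\bY-\lambda\bv\bv^\T)\ge e^{-N\eta(\delta)}p(\bZ)$ on $\mathcal S$, where $\eta(\delta)\to0$ as $\delta\to0$.

Given $\bY$, the norms $|\bPi_a\bv|$ are independent. If $n_a\ge1$, the density of $|\bPi_a\bv|$ is $2(N/2)^{n_a/2}t^{n_a-1}e^{-Nt^2/2}/\Gamma(n_a/2)$. If $n_a=0$, the index $a$ imposes no constraint. Integrate over $t$ slightly above $\sqrt{w_a}$ and use Stirling's formula. Up to an error vanishing in probability,
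\[
\frac1N\log\mathbb P_\bv(\mathcal S)\ge\frac12\sum_a\Big(\alpha_a\log\frac{w_a}{\alpha_a}+\alpha_a-w_a\Big)\ge-\frac12\int\phi\log\phi\,d\nu .
\]
Here the logarithmic term is zero when $\alpha_a=0$, and the last step is Jensen's inequality. As $\delta$ is arbitrary, the positive part of $\frac1N\log\frac{p(\bZ)}{p_1(\bY)}-\frac12\E\log\phi(D)$ tends to zero in probability.

\emph{Integrability.} On $\mathcal E$, restrict $\bv$ to the ball of radius $c/(1+|\oX|)$ around $\oX$, with $c$ small. Then $\oX\oX^\T-\bv\bv^\T$ has trace norm at most $2c$, so $p(\bY-\lambda\bv\bv^\T)\ge e^{-CN}p(\bZ)$. The ball has probability at least $e^{-CN(1+|\oX|^2)}$. Hence $\frac1N\log\frac{p(\bZ)}{p_1(\bY)}\le C(1+|\oX|^2)$ on $\mathcal E$. This bound is uniformly integrable, because $|\oX|^2$ is an average of i.i.d.\ integrable variables.

On $\mathcal E^c$ we use $p_2$. Restricting the integral $C_V^{-1}$ to a cube of side $c/N$ around a multiple of the identity shows that $\sup\log p\le CN^2\log N$. Polar coordinates give $-\log p_2(\bY)\le C+(d+1)\log(1+\|\bY\|_{\rm F})$. By Lemma~\ref{lem:spec}(i) and the independence of $\bX^*$ and $\bZ$, the contribution of $\mathcal E^c$ is at most $o(1)$.
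\end{proof}

A \emph{cell} is a finite union of intervals with endpoints outside $\cO$. Partition $\R$ into finitely many cells $C_a$ with $\alpha_a=\rho(C_a)>0$, and let $w_a=\nu(C_a)$, which is then positive. By Lemma~\ref{lem:spec}, the splitting $1_{C_a}(\bY)$ has profile $(\alpha,w)$. Let $\kappa$ be the step function equal to $\alpha_a/w_a$ on $C_a$, and let $\bK=\kappa(\bY)$. The Proposition gives $\frac1N\E\log\cZ(\bK)\to\cF(\kappa)$.

From now on $\langle\cdot\rangle$ refers to the posterior of $\bxi$ given $\bY$. Its mean relative entropy with respect to $P_\xi$ is $I(\bxi;\bY)\le I_N$. Let $\bK'$ be any orthogonal conjugate of $\bK$, possibly depending on $(\bxi,\bY)$. The Gibbs variational principle gives
\begin{equation}\label{eq:lower}
\E\langle\log\pi_{\bK'}(\bx)\rangle\le I_N+\E\log\cZ(\bK').
\end{equation}
By the Nishimori identity, $\bx^\T\bK\bx\to\int\kappa\,d\nu=1$ in probability. So for $\bK'=\bK$ the left side is $\frac N2\E\log\kappa(D)+o(N)$.

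In the other direction, $p_0(\bY)\cZ(\kappa(\bY))$ is a probability density, by \eqref{eq:norm} and the invariance of $p_0$. Gibbs' inequality gives
\[
I_N\le\E\log\frac{p(\bZ)}{p_0(\bY)}-\E\log\cZ(\bK).
\]
Combining the two bounds,
\begin{equation}\label{eq:sandwich}
\tfrac12\E\log\kappa(D)-\cF(\kappa)\le\liminf\frac{I_N}N\le\limsup\frac{I_N}N\le\tfrac12\E\log\phi(D)-\cF(\kappa).
\end{equation}

It remains to refine the partition. The function $\kappa$ is a conditional expectation of $\phi$ under $\nu$, so it is bounded by the maximum of $\phi$ on ${\rm supp}\,\nu$. Any partition as above has a sequence of refinements, of the same kind, along which
\begin{equation}\label{eq:refine}
\kappa\to\phi\ \text{ in }L^1(\nu),\qquad\log\kappa\to\log\phi\ \text{ in }L^1(\rho).
\end{equation}
To see this, cut a neighborhood of ${\rm supp}\,\nu$ into short intervals. Within each original cell, merge all $\rho$-null pieces with one short piece of positive mass. A merged cell $C$ contributes $\int_C|\kappa-\phi|\,d\nu\le2\rho(C)\to0$, and uniform continuity of $\phi$ handles the other cells. The second limit follows from the first, since
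\[
\E\big(\log\kappa(D)-\log\phi(D)\big)_+\le\int(\kappa-\phi)_+\,d\nu\to0,\qquad
\E\log\kappa(D)=\int\kappa\log\kappa\,d\nu\to\E\log\phi(D).
\]
Now \eqref{eq:Flip}, \eqref{eq:sandwich} and \eqref{eq:refine} give \eqref{eq:goal}. Part (a) is proved.\hfill$\square$

\section{From the mutual information to the minimum mean-square error}

Let $\bM=\langle\bx\bx^\T\rangle$, and define a positive measure on $\R^2$ by
\[
\Xi_N(A\times B)=\E\|1_A(\bY)\bM1_B(\bY)\|_{\rm F}^2=\E\big\langle(\bx^\T1_A(\bY)\bxi)(\bx^\T1_B(\bY)\bxi)\big\rangle .
\]
Its total mass determines the error:
\begin{equation}\label{eq:mass}
{\rm MMSE}_N=1-\Xi_N(\R^2)+o(1).
\end{equation}
Indeed, let $\oX'$ be a posterior sample of $\oX$, with direction $\bx$, and put $\bZ'=\bY-\lambda\oX'\oX'^{\T}$. Then ${\rm MMSE}_N=\frac12\E\|\oX\oX^\T-\oX'\oX'^{\T}\|_{\rm F}^2$. The matrix inside the norm has rank at most two and equals $(\bZ'-\bZ)/\lambda$, where $\bZ'$ has the law of $\bZ$. Its squared norm is thus uniformly integrable, by Lemma~\ref{lem:spec}(i). It differs from $2-2(\bx\cdot\bxi)^2$ by a term vanishing in probability, which gives \eqref{eq:mass}.

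By Jensen's inequality, $\Xi_N\le\E\,\nu_N\otimes\nu_N$. Along a subsequence, $\Xi_N$ therefore converges weakly, and on products of cells, to a measure $\Xi$. It satisfies
\begin{equation}\label{eq:Xi}
\Xi\le\nu\otimes\nu,\qquad\Xi(A\times B)^2\le\Xi(A\times A)\,\Xi(B\times B).
\end{equation}
The second inequality is Cauchy--Schwarz for cells, and it extends to Borel sets by the first. We compute the mass of an arbitrary such limit.

\subsection{Non-Gaussian priors}

Under the assumptions of (b), $U$ has the unique minimizer $r_*=\hat m_*$. Let $s_*=\mathsf s(r_*)$ and
\[
d\mu_*=\frac{s_*}{\phi+s_*}\,d\nu,
\]
with $\mu_*=0$ if $s_*=0$. By Sec.~\ref{sec:scalar}, $\mu_*(\R)=1-e(s_*)=m_*$. We claim that
\begin{equation}\label{eq:claim}
\iint_{A\times B}\big(\phi(y)-\phi(y')\big)\,d(\Xi-\mu_*\otimes\mu_*)=0
\end{equation}
whenever $A$, $B$ and $(A\cup B)^c$ are disjoint cells of positive $\rho$-mass.

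Let $\ba=1_A(\bY)\bxi$, $\bb=1_B(\bY)\bxi$ and $\bS=\exp\big(\epsilon(\ba\bb^\T-\bb\ba^\T)\big)$, with $|\epsilon|$ small. The vector $\bS\bxi$ is obtained from $\bxi$ by multiplying its components $\ba$ and $\bb$ by $1+\epsilon|\bb|^2+O(\epsilon^2)$ and $1-\epsilon|\ba|^2+O(\epsilon^2)$. These factors are continuous functions of $\epsilon,|\ba|,|\bb|$.

Take a partition as in Sec.~\ref{sec:sandwich} that refines $\{A,B,(A\cup B)^c\}$. The splitting $\bS^\T1_{C_a}(\bY)\bS$ has profile $(\alpha,\theta_\epsilon w)$, where
\[
\theta_\epsilon=1+2\epsilon\vartheta+O(\epsilon^2),\qquad\vartheta=\nu(B)1_A-\nu(A)1_B .
\]
The function $\theta_\epsilon$ is constant on each of the three cells and does not depend on the refinement. For $\bK'=\bS^\T\bK\bS$,
\[
\bx^\T\bK'\bx=\bx^\T\bK\bx+2\epsilon\big[(\bx^\T\bK\ba)(\bx\cdot\bb)-(\bx\cdot\ba)(\bx^\T\bK\bb)\big]+O(\epsilon^2).
\]
The mean of the bracket is $\iint_{A\times B}(\kappa(y)-\kappa(y'))\,d\Xi_N$, and $\bx^\T\bK\bx\to1$ in probability. So \eqref{eq:lower}, \eqref{eq:goal} and the Proposition give
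\[
\tfrac12\E\log\kappa(D)-\epsilon\iint_{A\times B}\big(\kappa(y)-\kappa(y')\big)d\Xi\le\tfrac12\E\log\phi(D)-\cF(\phi)+\cF(\kappa/\theta_\epsilon)+C\epsilon^2 .
\]
The constant $C$ does not depend on the refinement, because $\kappa$ is uniformly bounded. Passing to the limit \eqref{eq:refine},
\begin{equation}\label{eq:tangent}
\epsilon\iint_{A\times B}\big(\phi(y)-\phi(y')\big)d\Xi\ge\cF(\phi)-\cF(\phi/\theta_\epsilon)-C\epsilon^2 .
\end{equation}

Replacing $\phi$ by $\phi/\theta_\epsilon$ adds to the expression in braces in \eqref{eq:F} the term
\[
\frac12\E\log\Big(1+\frac{(\theta_\epsilon(D)-1)s}{\phi(D)+s}\Big)=\epsilon\,\E\frac{s\,\vartheta(D)}{\phi(D)+s}+O(\epsilon^2),
\]
uniformly in $s$. Let $r_\epsilon$ attain the perturbed infimum up to $\epsilon^2$. The perturbation is uniformly $O(\epsilon)$, and $U$ has a unique minimizer and increases beyond $r_\infty$. Hence $r_\epsilon\to r_*$. Bounding the supremum from below by its value at $\mathsf s(r_\epsilon)\to s_*$, we get
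\[
\cF(\phi)-\cF(\phi/\theta_\epsilon)\ge\epsilon\int\vartheta\phi\,d\mu_*-o(|\epsilon|).
\]
Since $\phi\mu_*=s_*(\nu-\mu_*)$,
\[
\int\vartheta\phi\,d\mu_*=s_*\big(\nu(A)\mu_*(B)-\nu(B)\mu_*(A)\big)=\iint_{A\times B}\big(\phi(y)-\phi(y')\big)\,d\mu_*\,d\mu_* .
\]
Using both signs of $\epsilon$ in \eqref{eq:tangent} proves \eqref{eq:claim}.

By adding and subtracting small cells of positive mass, \eqref{eq:claim} extends to all disjoint cells with $\rho(A\cup B)<1$. Products of such cells determine a measure off the diagonal. Therefore $\Xi=\mu_*\otimes\mu_*$ on $\{\phi(y)\ne\phi(y')\}$. The level sets of $\phi$ in ${\rm supp}\,\nu$ are finite, so the complement of this set is $\cO\times\cO$, up to a $\nu\otimes\nu$-null set.

If $\cO$ is empty, then $\Xi=\mu_*\otimes\mu_*$. Otherwise $s_*>0$ by Sec.~\ref{sec:scalar}, so $\mu_*(\cO)=\nu(\cO)$ and $\mu_*(\cO^c)>0$. The first inequality in \eqref{eq:Xi} gives $\Xi(\cO\times\cO)\le\mu_*(\cO)^2$. The second, with $A=\cO$ and $B=\cO^c$, gives the reverse bound. In all cases $\Xi(\R^2)=m_*^2$, and \eqref{eq:mass} proves part (b).\hfill$\square$

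\subsection{The Gaussian prior}\label{sec:gauss}

Now the posterior is invariant under every reflection ${\rm Id}-2\cdot1_A(\bY)$. So $\bM$ commutes with the spectral projections of $\bY$, and $\Xi$ is carried by the diagonal. By \eqref{eq:Xi}, its mass is at most $\sum_{y\in\cO}\nu(\{y\})^2$. This proves \eqref{eq:gauss}.

Under the separation assumption, interlacing shows that a small interval around $y\in\cO$ contains at most one eigenvalue of $\bY$, with probability tending to one. Let $\bv_y$ be its unit eigenvector, with $\bv_y=0$ if there is not exactly one such eigenvalue. Lemma~\ref{lem:spec}(iii) gives $\E\,\bv_y^\T\bM\bv_y=\E(\bv_y\cdot\bxi)^2\to\nu(\{y\})$. Since $\E\|\bM\|_{\rm F}^2\ge\sum_y(\E\,\bv_y^\T\bM\bv_y)^2$, part (c) follows.\hfill$\square$

\medskip
Two outliers already occur for $V(x)=x^4/4-2x^2$. The measure $\rho$ is even, by uniqueness. In the variable $x^2-4$, its energy is half the energy for the potential $x^2/2$, plus a constant. Hence $D^2-4$ has the semicircle law on $[-2,2]$, and $g(z)=z\,g_{\rm sc}(z^2-4)$, with $g_{\rm sc}$ the Stieltjes transform of that law. The function $g$ decreases from $\sqrt2$ to $0$ on $(-\sqrt2,0)$, and from $\sqrt6$ to $0$ on $(\sqrt6,\infty)$. For $\lambda>1/\sqrt2$, $g_\nu$ has a pole in each of these intervals. The data reveal the size of the signal along both outlying directions, but with a Gaussian prior they do not reveal the relative sign. By \eqref{eq:gauss}, $\liminf{\rm MMSE}_N>1-m_*^2$.

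\section*{Appendix: Equivalence between the replica potential and the variational formula}

Let $(m,\hat m)\in\MRS$ and $s=-\bar m$. We show that $f^{\rm RS}(m,\hat m)=-\Psi(\hat m,s)$, which is $-U(\hat m)$. Define two bounded self-adjoint operators on $L^2(\rho)$:
\[
\mathsf Yf(x)=xf(x)+\lambda\E f(D),\qquad \mathsf Lf(x)=\phi(x)f(x)-\lambda^2\,\E\, V^{[1]}(x,D)f(D).
\]
The constant function $1$ is cyclic for $\mathsf Y$, and $(z-\mathsf Y)^{-1}1=(z-x)^{-1}/(1-\lambda g(z))$. So $\nu$ is the spectral measure of $\mathsf Y$ at $1$. By \eqref{eq:J}, $\mathsf L1=1-\lambda V'$. Hence
\[
(\mathsf{YL}-\mathsf{LY})f=-\lambda^2\E\big(V'(x)-V'(D)\big)f(D)+\lambda\E\big(1-\lambda V'(D)\big)f(D)-\lambda\big(1-\lambda V'(x)\big)\E f(D)=0 .
\]
By cyclicity, $\mathsf L=l(\mathsf Y)$ for a bounded function $l$. By \eqref{eq:loop},
\[
\int\frac{l(y)\,d\nu(y)}{z-y}=\frac1{1-\lambda g(z)}\,\E\frac{1-\lambda V'(D)}{z-D}=g(z).
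\]
Thus $l\nu=\rho=\phi\nu$, that is, $\mathsf L=\phi(\mathsf Y)\ge0$.

Put $\chi=-QH$. By \eqref{eq:dict}, equation \eqref{eq:Q} reads $(\mathsf L+s)\chi=s$. The two terms of \eqref{eq:fRS} that contain $Q$ add up to
\[
\tfrac12\E\big[\chi\,(\mathsf L+s)\chi\big]=\tfrac s2\,\E\chi(D).
\]
If $s>0$, the unique solution is $\chi=s(\phi(\mathsf Y)+s)^{-1}1$, and $\E\chi(D)=\int\frac s{\phi+s}\,d\nu=1-e(s)=m$. If $s=0$, then $Q=0$ is a solution, and the two terms add up to zero for every solution. In both cases they contribute $sm/2$. Since $\E H(D)=1-m$ and $m/(1-m)=\hat m+s$,
\[
f^{\rm RS}(m,\hat m)=\frac{sm}2+\frac{s(1-m)}2-\frac{\hat m+s}2+\psi(\hat m)-\frac12\E\log\frac{\phi(D)+s}{1+\hat m+s}=-\Psi(\hat m,s).
\]

\end{document}
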